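# Minimum-time Pseudo-perturbation-based Broadcast Control of Large Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pseudo-perturbation-based broadcast control (PBC), each of $N$ agents reports $K$ random virtual actions and then executes the combination of them specified by a common broadcast signal. The supervisor thus sees the randomness before it acts. This paper asks how fast the best supervisor can be. For the assignment task with a fixed mean-square tolerance, we determine the minimum time over all causal global controllers up to $o(N/K)$ steps. We assume that $N\to\infty$, that $K=o(N)$, and that the initial and target configurations have Wasserstein limits. Under a speed limit that vanishes slowly enough, the minimum time is $2N/K$ times the entropy of a Schrödinger bridge, minimized over the noise level and the admissible terminal distributions. The PBC law with a time-varying objective function approaches this time. Without a speed limit, the only additional resource is free convolution of the swarm with Bernoulli sums. As consequences, one broadcast value lowers the entropy of the swarm by at most half a nat on average, and the minimum time between isotropic Gaussian swarms is governed by hyperbolic distance.

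*Key words:* Broadcast control; Multi-agent systems; Time-optimal control; Schrödinger bridge.

## 1 Introduction

Broadcast control coordinates many agents through one signal that is the same for all of them. In the law of Azuma, Yoshimura, and Sugie [2], the agents estimate a gradient by moving at random, in the manner of simultaneous perturbation stochastic approximation [3]. Ito, Kamal, Yoshimura, and Azuma [1] made these moves virtual. In their PBC law, every agent sends $K$ random sign vectors to the supervisor, which answers with $K$ numbers.

This modification gives the supervisor more power than the PBC law uses. The supervisor knows how each agent will respond to any signal, so it may broadcast any $K$ numbers it likes. We therefore ask: *with the local controllers of the PBC law, how many broadcasts does a coordination task require?*

We answer this question for the assignment task of [1], with a fixed tolerance $\varepsilon$, convergent configurations, and $K=o(N)$. The success probability of the best controller jumps from $0$ to $1$ at a constant multiple of $N/K$ steps. We identify the constant both with and without a vanishing speed limit. The two constants can differ, but they share the values in Table 1.

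**Table 1.** Minimum time in $\mathbb R^n$ in units of $N/K$, as $N\to\infty$ and then $\varepsilon\to0$.

| Task | Minimum time |
|---|---|
| Each agent has a prescribed target | $n\ln(1/\varepsilon)+O(1)$ |
| Regular $d$-dimensional formation, from a finite-entropy start | $(n-d)\ln(1/\varepsilon)+O(1)$ |
| Standard Gaussian swarm shifted by a vector $m$ | $n\operatorname{arcosh}(1+\Vert m\Vert^2/(2n))+o(1)$ |

The first row is the familiar rate of line search in random directions [4,5]. The closest work on general distributions concerns online vector balancing [6], in which a sign is chosen for each arriving random vector. Fiedler, Jackson, Lacker, and Niles-Weed [7] proved that its $\ell^\infty$ value for Gaussian vectors converges to the value of a drift-control problem for Brownian motion. Their lower bound also covers other distributions, and they use relative entropy and Föllmer drifts to bound the limit. Stochastic control also describes offline algorithms; see [8] and the work of Huang, Sellke, and Sun discussed in [7].

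We borrow from these works the view of a typical coordinate as a controlled diffusion. In [7], however, the coefficients are signs, so the noise level is fixed. Here they are unbounded real numbers chosen after the perturbations are seen. The noise level is then part of the control, and the limiting motion can jump. Our main tool, the replay inequality (Lemma 3), handles both effects and shows that an entropy formula is exact.

Schrödinger bridges, including their duality and time symmetry, are classical [9,10], as is their use for minimum-energy steering [11]. Here their energy turns out to count broadcasts.

Section 2 formulates the problem. Section 3 gives the control law and the main results, Section 4 evaluates three tasks, and Section 5 concludes. The appendices contain the proofs of the theorems.

**Notation:** $\mathcal P_2$ is the set of distributions on $\mathbb R^n$ with finite second moment, equipped with the 2-Wasserstein distance $W$. We write $\langle f,\mu\rangle:=\int f\,d\mu$, $\gamma_s:=\mathcal N(0,sI_n)$, and $\gamma_0:=\delta_0$. Relative entropy is $H(\cdot|\cdot)$. Differential entropy is $h$, taken as $-\infty$ when there is no density. The norm $\|f\|_{(k)}$ is the largest supremum norm of the derivatives of $f$ of orders $0,\dots,k$. For a symmetric distribution $\rho$, let $Q_\rho f:=\ln(\rho*e^f)$. Constants $C$ are independent of $N$ and may change between lines.

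## 2 Problem setting via review of the PBC

### 2.1 Target systems and the minimum-time problem

Agent $i\in\{1,\dots,N\}$ has the state $x_i(t)\in\mathbb R^n$ and obeys
$$x_i(t+1)=x_i(t)+u_i(t),\qquad u_i(t)=\sum_{k=1}^K\theta^{(k)}(t)\,\sigma_i^{(k)}(t).\tag{1}$$
The virtual actions $\sigma_i^{(k)}(t)$ are independent and uniform on $\{-1,1\}^n$, and $\theta(t)\in\mathbb R^K$ is the broadcast signal. Let $B(t)\in\{-1,1\}^{nN\times K}$ have the stacked vectors $\sigma^{(k)}(t)$ as columns, so that $u(t)=B(t)\theta(t)$. Its $i$-th block of rows is $B_i(t)$.

A *global controller* $G$ is any rule that makes $\theta(t)$ a measurable function of $B(0),\dots,B(t)$. It may use the initial states, the targets, and unlimited memory and precision.

For targets $y_1,\dots,y_N$, the assignment objective is
$$J(x):=\frac1N\min_{S}\sum_{i=1}^N\|x_i-y_{S_i}\|^2,\tag{2}$$
where $S$ ranges over permutations. Let $\hat\mu_t$ and $\hat\omega$ be the empirical distributions of the states and the targets. Then $J(x(t))=W(\hat\mu_t,\hat\omega)^2$.

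Let $T_\varepsilon:=\inf\{t:J(x(t))\le\varepsilon\}$. For a speed limit $\bar u_N$, let $T_\varepsilon^{\rm sl}:=T_\varepsilon$ if $\|u_i(t)\|\le\bar u_N$ for all $i$ and all $t<T_\varepsilon$, and let $T^{\rm sl}_\varepsilon:=\infty$ otherwise. We use three conditions.

- **(c1)** The dimension $n$ is fixed, $N\to\infty$, and $K=K_N\ge1$ satisfies $K/N\to0$.
- **(c2)** The initial states and targets are deterministic, $\hat\mu_0\to\mu$ and $\hat\omega\to\omega$ in $\mathcal P_2$, and $\varepsilon\in(0,W(\mu,\omega)^2)$ is fixed.
- **(c3)** $\bar u_N\to0$ and $\bar u_N^2N/(K\ln N)\to\infty$.

**Main problem:** Find the smallest values of $T_\varepsilon$ and $T^{\rm sl}_\varepsilon$ that are achievable with probability tending to $1$, and find controllers that achieve them.

### 2.2 Review of the PBC law

With gains $a(t),c(t)>0$, the PBC law [1] is the global controller
$$\theta^{(k)}(t)=-\frac{a(t)}{K}\,\frac{J(x(t)+c(t)\sigma^{(k)}(t))-J(x(t))}{c(t)}.\tag{3}$$
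For suitable smooth objective functions and decaying gains, its state converges to a stationary point with probability $1$ [1, Section 3.2]. Under convexity assumptions, increasing $K$ does not increase the expected objective [1, Section 3.3].

### 2.3 Limitations of the existing analysis

These results give no completion time, and they do not compare (3) with arbitrary global controllers. Moreover, (2) is generally nonconvex because of the minimum over assignments. Fixing the assignment makes it quadratic, but Section 4.1 shows that this can increase the time by an unbounded factor.

## 3 Proposed method: bridge-shaped PBC law

Section 3.1 constructs the law, Section 3.2 establishes its optimality, and Section 3.3 analyzes the resulting minimum time.

### 3.1 Overview of the law

For $\alpha,\lambda\in\mathcal P_2$ and symmetric $\rho\in\mathcal P_2$, let $R(\alpha,\rho)$ be the law of $(X,X+Z)$, where $X\sim\alpha$ and $Z\sim\rho$ are independent. Define
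$$\mathcal S_\rho(\alpha,\lambda):=\inf_\pi H(\pi\,|\,R(\alpha,\rho)),\qquad \mathcal T(\alpha,\lambda):=2\inf_{s\ge0}\mathcal S_{\gamma_s}(\alpha,\lambda),\tag{4}$$
where $\pi$ ranges over couplings of $\alpha$ and $\lambda$. Thus $\mathcal S_{\gamma_s}$ is the Schrödinger bridge cost, and $\mathcal T(\alpha,\alpha)=0$. For a given coupling $(X,Y)$, the best noise level is $s=\mathrm E\|Y-X\|^2/n$. Hence, for $\alpha\ne\lambda$,
$$\mathcal T(\alpha,\lambda)=\inf_{X\sim\alpha,\;Y\sim\lambda}\Big\{n\ln\Big(\frac{2\pi e}{n}\mathrm E\|Y-X\|^2\Big)-2h(Y|X)\Big\}.\tag{5}$$

A *phase* of the proposed law is specified by $\alpha\in\mathcal P_2$, $s>0$, and $f\in C_c^\infty(\mathbb R^n)$. Put $\varphi_r:=Q_{\gamma_{s-r}}f$ for $r\in[0,s]$. With a Brownian motion $\beta$, consider the auxiliary diffusion
$$dX_r=\nabla\varphi_r(X_r)\,dr+d\beta_r,\qquad X_0\sim\alpha.\tag{6}$$
Let $\Lambda_{s,f}\alpha$ be the law of $X_s$, and define
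$$\Gamma(r):=\mathrm E\|\nabla\varphi_r(X_r)\|^2,\qquad \mathcal E_{s,f}(\alpha):=\int_0^s\Gamma(r)\,dr.$$
We require $\Gamma(0)>0$. Then no $\varphi_r$ is constant, and $X_r$ has a positive density for $r>0$, so $\Gamma>0$ on $[0,s]$.

The phase lasts $T:=\lfloor\mathcal E_{s,f}(\alpha)N/K\rfloor$ steps. Define $r_t$ by $\int_0^{r_t}\Gamma(r)\,dr=tK/N$. At step $t$, apply (3) with $J$ replaced by $J_t$, where
$$J_t(x):=-\sum_{i=1}^N\varphi_{r_t}(x_i),\qquad a(t):=r_{t+1}-r_t,\qquad c(t):=N^{-2}.\tag{7}$$

The motivation is as follows. One step gives an agent a drift of about $a\nabla\varphi$ and a noise variance of about $a^2N\Gamma/K$. This matches (6) when $a\Gamma=K/N$. Every step therefore spends $K/N$ of the energy $\mathcal E_{s,f}(\alpha)$.

### 3.2 Theoretical analysis of the law: minimum time

**Theorem 1 (Behavior of one phase).** Suppose that (c1) holds, $\Gamma(0)>0$, and $\hat\mu_0\to\alpha$ in $\mathcal P_2$. Under (7), $W(\hat\mu_T,\Lambda_{s,f}\alpha)\to0$ in probability. Moreover, with probability tending to $1$,
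$$\max_{i,\,t<T}\|u_i(t)\|\le C\sqrt{K\ln N/N}.$$

*Proof.* See Appendix B.

Under the speed limit, one phase suffices. Define
$$\tau^{\rm sl}_\varepsilon:=\inf\{\mathcal T(\mu,\lambda):W(\lambda,\omega)^2\le\varepsilon\}.\tag{8}$$

**Theorem 2 (Minimum time under a speed limit).** Under (c1), (c2), and (c3),
$$\lim_{N\to\infty}\ \sup_G\ \Pr\Big\{T^{\rm sl}_\varepsilon\le\tau\frac NK\Big\}=\begin{cases}0&(\tau<\tau^{\rm sl}_\varepsilon),\\1&(\tau>\tau^{\rm sl}_\varepsilon).\end{cases}$$
For $\tau>\tau^{\rm sl}_\varepsilon$, the limit $1$ is achieved by a single phase with $(s,f)$ independent of $N$ and $K$.

*Proof.* See Appendix C.

Without a speed limit, one large broadcast can split the swarm into $2^n$ translated copies. Let $\mathcal B$ be the closure in $\mathcal P_2$ of the laws of finite Bernoulli sums $\sum_l\vartheta_l\sigma_l$. Here $\vartheta_l\in\mathbb R$, and the $\sigma_l$ are independent and uniform on $\{-1,1\}^n$. Define
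$$\tau_\varepsilon:=\inf\sum_{j=1}^m\mathcal T(\lambda_{j-1}*\rho_j,\lambda_j).\tag{9}$$
The infimum is over all finite *chains* with $\rho_j\in\mathcal B$, $\lambda_j\in\mathcal P_2$, $\lambda_0=\mu$, and $W(\lambda_m,\omega)^2\le\varepsilon$. We call each term a *link*. Since $\delta_0\in\mathcal B$, we have $\tau_\varepsilon\le\tau_\varepsilon^{\rm sl}$.

**Theorem 3 (Minimum time without a speed limit).** Under (c1) and (c2),
$$\lim_{N\to\infty}\ \sup_G\ \Pr\Big\{T_\varepsilon\le\tau\frac NK\Big\}=\begin{cases}0&(\tau<\tau_\varepsilon),\\1&(\tau>\tau_\varepsilon).\end{cases}$$
For $\tau>\tau_\varepsilon$, the limit $1$ is achieved by a fixed number of phases and open-loop broadcasts.

*Proof.* See Appendix C.

**Remark 1.** Neither constant depends on $K$. When the constant is positive, $K$ virtual actions accelerate the best controller by asymptotically exactly the factor $K$. The law (7) uses only $K+1$ objective evaluations per step and gains fixed in advance. No more elaborate supervisor improves the constant.

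### 3.3 Theoretical analysis of the law: entropy and geometry

Call $\omega$ *$d$-regular*, with $0\le d\le n$, if it has compact support and every ball of radius $r\le1$ centered in the support has mass between $r^d/C$ and $Cr^d$.

**Theorem 4 (Half a nat per broadcast value).** If $h(\mu)$ is finite, then
$$\tau_\varepsilon\ge2h(\mu)-2\sup\{h(\lambda):W(\lambda,\omega)^2\le\varepsilon\}.\tag{10}$$
If, in addition, $\omega$ is $d$-regular, then both $\tau_\varepsilon$ and $\tau_\varepsilon^{\rm sl}$ equal $(n-d)\ln(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.

*Proof.* See Appendix D.

**Remark 2.** In $\tau N/K$ steps the supervisor broadcasts $\tau N$ real numbers. By (10) and Theorem 3, they lower the total entropy $Nh$ of the limiting swarm by at most $\tau N/2$, however precise they are. Shrinking an isotropic Gaussian swarm attains this rate, by (11) below. For entropy bounds on feedback in terms of mutual information, see [12].

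**Theorem 5 (Geometry of the minimum time).**

(i) For distinct $\mu,\omega\in\mathcal P_2$, $\tau^{\rm sl}_\varepsilon\to\mathcal T(\mu,\omega)$ as $\varepsilon\to0$.

(ii) $\mathcal D(\mu,\omega):=\mathcal T(\mu,\omega)-h(\mu)+h(\omega)$ is a metric on the elements of $\mathcal P_2$ with finite entropy.

(iii) If $\mu=\mathcal N(m_0,\varsigma_0^2I_n)$ and $\omega=\mathcal N(m_1,\varsigma_1^2I_n)$ with $\varsigma_0,\varsigma_1>0$, then $\tau_\varepsilon=\tau^{\rm sl}_\varepsilon$ for every $\varepsilon>0$, and
$$\mathcal T(\mu,\omega)=n\ln\frac{\varsigma_0}{\varsigma_1}+n\operatorname{arcosh}\frac{\|m_1-m_0\|^2/n+\varsigma_0^2+\varsigma_1^2}{2\varsigma_0\varsigma_1}.\tag{11}$$

*Proof.* See Appendix E.

**Remark 3.** The arcosh term is the distance between $(m_0/\sqrt n,\varsigma_0)$ and $(m_1/\sqrt n,\varsigma_1)$ in the hyperbolic upper half-space.

## 4 Examples

The following values are computed analytically for $N\to\infty$.

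### 4.1 Fixed and free assignment

If agent $i$ must reach $y_i$, the errors $x_i-y_i$ obey (1) with the target $\omega=\delta_0$. Suppose that their initial distribution converges in $\mathcal P_2$ to a limit with second moment $M>\varepsilon$. Then
$$\tau_\varepsilon=\tau_\varepsilon^{\rm sl}=n\ln(M/\varepsilon).$$

The upper bound is Lemma 2 with $\varepsilon'=M$. For the lower bound, the pairs $(X,Y)$ and $(Y-X,Y)$ have the same Gram determinant in $L^2$. Hence $v:=\min_{z\in\mathbb R}\mathrm E\|Y-zX\|^2$ satisfies
$$v\,\mathrm E\|X\|^2\le\mathrm E\|Y-X\|^2\,\mathrm E\|Y\|^2.$$
Since $2h(Y|X)\le n\ln(2\pi ev/n)$, a link costs at least $n\ln(\mathrm E\|X\|^2/\mathrm E\|Y\|^2)$. Convolution with $\rho\in\mathcal B$ does not lower the second moment, so these bounds telescope.

In the plane, a fixed assignment thus costs $2\ln(1/\varepsilon)+O(1)$. With free assignment and a finite-entropy start, a uniform circle costs $\ln(1/\varepsilon)+O(1)$, and a filled square costs $O(1)$.

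### 4.2 Translating a swarm

Let $n=2$, and shift a standard Gaussian swarm by $m$. By (11), the time as $\varepsilon\to0$ is about $7.9N/K$ for $\|m\|=10$. It is only about $26.2N/K$ for $\|m\|=1000$.

### 4.3 Deployment from a point

Let $\mu=\delta_0$, and let $\omega$ be uniform on $[-1,1]^n$. Then $\omega$ is the law of $\sum_{l\ge1}2^{-l}\sigma_l$, so $\tau_\varepsilon=0$. In contrast, (5) and Theorem 5(i) give $\tau^{\rm sl}_\varepsilon\to n\ln(\pi e/6)\approx0.353\,n$. A diffusion limit alone therefore gives the wrong answer when there is no speed limit.

## 5 Conclusion

For the local controllers of the PBC law and $K=o(N)$, we determined the minimum time of large assignment tasks up to $o(N/K)$ steps. Theorem 2 expresses it through one Schrödinger bridge under a speed limit. Theorem 3 expresses it through a chain of bridges and free Bernoulli convolutions when there is no limit. The case in which $K$ is proportional to $N$, convergence rates in $N$, and efficient evaluation of (9) for general targets remain open.

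## Appendix A. Properties of the bridge cost

For $f\in C_c^\infty$ and $R=R(\alpha,\rho)$, let $\pi_f$ have the density $e^{f(y)-Q_\rho f(x)}$ with respect to $R$. Its first marginal is $\alpha$. If $\lambda_f$ denotes its second marginal, then
$$H(\pi_f|R)=\langle f,\lambda_f\rangle-\langle Q_\rho f,\alpha\rangle.$$

The function $e^{\varphi_r}$ solves the backward heat equation, so (6) is a Doob transform of Brownian motion:
$$\mathrm E[\psi(X_{r'})\,|\,X_r=z]=e^{-\varphi_r(z)}\big(\gamma_{r'-r}*(\psi e^{\varphi_{r'}})\big)(z)\qquad(r\le r').\tag{A.1}$$
In particular, $(X_0,X_s)\sim\pi_f$ for $\rho=\gamma_s$. Itô's formula for $\varphi_r(X_r)$ then gives $\mathcal E_{s,f}(\alpha)=2H(\pi_f|R)$.

Part (i) of the next lemma is the classical duality [10]. We prove it because (ii) uses the same construction.

**Lemma 1 (Duality and smooth bridges).**

(i) $\mathcal S_\rho(\alpha,\lambda)=\sup_{f\in C_c^\infty}\{\langle f,\lambda\rangle-\langle Q_\rho f,\alpha\rangle\}$. If this value is finite, some coupling attains it.

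(ii) If $\alpha\ne\lambda$ and $\mathcal T(\alpha,\lambda)<\tau$, then every neighborhood of $\lambda$ in $\mathcal P_2$ contains some $\Lambda_{s,f}\alpha$ with $\mathcal E_{s,f}(\alpha)<\tau$ and $\Gamma(0)>0$.

*Proof.* (i) Let $\Phi(f)$ be the expression in braces and let $\Phi^*$ be its supremum. Every coupling $\pi$ satisfies $0\le H(\pi|\pi_f)=H(\pi|R)-\Phi(f)$. Thus $\Phi^*\le\mathcal S_\rho$.

Suppose that $\Phi^*<\infty$, and let $g_1,g_2,\dots$ be dense in $C_c^\infty$ for the supremum norm. Let $w\in\mathbb R^j$ maximize
$$\Phi\Big(\sum_{l\le j}w_lg_l\Big)-\frac{\|w\|^2}{2j},$$
and put $f_j:=\sum_{l\le j}w_lg_l$. Comparison with $w=0$ gives $\|w\|^2\le2j\Phi^*$. The first-order condition is $\langle g_l,\lambda-\lambda_{f_j}\rangle=w_l/j$. Hence $\lambda_{f_j}\to\lambda$ weakly, and
$$H(\pi_{f_j}|R)=\Phi(f_j)-\|w\|^2/j\le\Phi^*.$$
Along a subsequence, $\pi_{f_j}$ converges weakly to a coupling $\pi$. Lower semicontinuity gives $\mathcal S_\rho\le H(\pi|R)\le\Phi^*$. This proves (i) and shows that $H(\pi_{f_j}|R)\to H(\pi|R)$.

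(ii) Take $\rho=\gamma_s$ with $s>0$ and $2\mathcal S_{\gamma_s}<\tau$. Every $\pi'$ with first marginal $\alpha$ and finite second moments satisfies
$$H(\pi'|R(\alpha,\gamma_s))=H(\pi'|R(\alpha,\gamma_{2s}))+\frac{\mathrm E_{\pi'}\|Y-X\|^2}{4s}-\frac n2\ln2.$$
The first two terms on the right are weakly lower semicontinuous, and along $\pi_{f_j}$ their sum converges to its value at $\pi$. Each term therefore converges. So $\|Y-X\|^2$, and hence $\|Y\|^2$, is uniformly integrable, which gives $\lambda_{f_j}\to\lambda$ in $\mathcal P_2$.

Take $f=f_j$ for large $j$. If $\Gamma(0)=0$, choose $0\le g\in C_c^\infty$ with $\nabla(\gamma_s*g)\ne0$ at some point of the support of $\alpha$. Then replace $e^f$ by $e^f+\eta g$ with small $\eta>0$. ∎

**Lemma 2 (Concatenation).** The cost $\mathcal T$ satisfies the triangle inequality. For $0<\varepsilon<\varepsilon'$,
$$\tau_\varepsilon\le\tau_{\varepsilon'}+n\ln(\varepsilon'/\varepsilon),$$
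and the same holds for $\tau^{\rm sl}$.

*Proof.* Glue two couplings into a Markov chain. The chain rule and data processing give $\mathcal S_{\gamma_{s+s'}}(\alpha,\lambda')\le\mathcal S_{\gamma_s}(\alpha,\lambda)+\mathcal S_{\gamma_{s'}}(\lambda,\lambda')$.

Next, let $M:=W(\lambda,\omega)^2\in(\varepsilon,\varepsilon']$, and let $(X,Z)$ be an optimal coupling of $\lambda$ and $\omega$. Put $\eta:=1-\varepsilon/M$ and $Y:=X+\eta(Z-X)+\Xi$, where $\Xi\sim\gamma_{\eta\varepsilon/n}$ is independent of $(X,Z)$. Then
$$\mathrm E\|Y-Z\|^2=\varepsilon,\qquad\mathrm E\|Y-X\|^2=\eta M,\qquad h(Y|X)\ge h(\Xi).$$
By (5), appending this link costs at most $n\ln(M/\varepsilon)$. For $\tau^{\rm sl}$, merge the two links by the triangle inequality. ∎

## Appendix B. Proof of Theorem 1

Put $\kappa:=K/N$. All derivatives of $\varphi$ are bounded, so $\Gamma$ is Lipschitz by Itô's formula. It is also bounded away from zero. Hence $a(t)\le C\kappa$, $a(t)\Gamma(r_t)=\kappa+O(\kappa^2)$, and $r_T\to s$.

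*One step.* Let $b$ stack the vectors $b_i:=\nabla\varphi_{r_t}(x_i(t))$, and let $\hat\Gamma_t:=\|b\|^2/N$. Taylor's theorem and $c=N^{-2}$ give
$$u_i(t)=\frac{a(t)}K\sum_{k=1}^K\sigma_i^{(k)}(\sigma^{(k)\top}b)+O(\kappa/N).\tag{B.1}$$
Let $\mathrm E_t$ denote expectation given $B(0),\dots,B(t-1)$. Since $\mathrm E_t[\sigma_i\sigma_i^\top(\sigma^\top b)^2]=\|b\|^2I_n+O(1)$, we obtain
$$\mathrm E_tu_i=a(t)b_i+O(\kappa^2),\qquad \mathrm E_tu_iu_i^\top=a(t)\frac{\hat\Gamma_t}{\Gamma(r_t)}I_n+O(\kappa^2).\tag{B.2}$$
The $K$ summands in (B.1) are conditionally independent, with bounded means and sub-Gaussian norms $O(\sqrt N)$. Thus $u_i$ has conditional sub-Gaussian norm $O(\sqrt\kappa)$. A union bound over the $O(N^2)$ pairs $(i,t)$ proves the bound on the inputs.

*Weak convergence.* Define
$$e_t:=\sup_{\|\psi\|_{(4)}\le1}\mathrm E\big|\langle\psi,\hat\mu_t\rangle-\mathrm E\psi(X_{r_t})\big|.$$
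Fix $q\le T$ and such a $\psi$, and put $v_r(z):=\mathrm E[\psi(X_{r_q})|X_r=z]$. By (A.1), $\|v_r\|_{(4)}\le C$ and
$$\partial_rv+\nabla\varphi_r^\top\nabla v+\tfrac12\Delta v=0.$$
It follows that $\nabla\partial_rv$ and $\partial_r^2v$ are bounded. The increment $A_t:=\langle v_{r_{t+1}},\hat\mu_{t+1}\rangle-\langle v_{r_t},\hat\mu_t\rangle$ is therefore the average over $i$ of
$$a\,\partial_rv+\nabla v^\top u_i+\tfrac12u_i^\top\nabla^2v\,u_i+O(a^2+a\|u_i\|+\|u_i\|^3),$$
with derivatives evaluated at $(r_t,x_i(t))$. By (B.2),
$$|\mathrm E_tA_t|\le C\kappa|\hat\Gamma_t-\Gamma(r_t)|+C\kappa^{3/2}.$$

Let $w$ stack the vectors $\nabla v_{r_t}(x_i(t))$. The averaged linear term is
$$\frac a{KN}\sum_k(\sigma^{(k)\top}w)(\sigma^{(k)\top}b)+O(\kappa/N).$$
Its $L^2$ norm is $O(\kappa)$, because $\|w\|,\|b\|\le C\sqrt N$. The other terms also have $L^2$ norm $O(\kappa)$. Hence the martingale $\sum_{t<q}(A_t-\mathrm E_tA_t)$ has $L^2$ norm $O(\sqrt\kappa)$.

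Testing with $\|\nabla\varphi_{r_t}\|^2$ gives $\mathrm E|\hat\Gamma_t-\Gamma(r_t)|\le Ce_t$. Consequently,
$$e_q\le CW(\hat\mu_0,\alpha)+C\sqrt\kappa+C\kappa\sum_{t<q}e_t.$$
Gronwall's inequality gives $e_T\to0$. So $\hat\mu_T\to\Lambda_{s,f}\alpha$ weakly in probability.

*Second moments.* Burkholder's inequality and the one-step bounds give $\mathrm E\|x_i(T)-x_i(0)\|^4\le C$. For $M>0$,
$$\|x_i(T)\|^2\mathbf 1_{\{\|x_i(T)\|>2M\}}\le4\|x_i(0)\|^2\mathbf 1_{\{\|x_i(0)\|>M\}}+\frac{4\|x_i(T)-x_i(0)\|^4}{M^2}.$$
Averaging over $i$ and taking expectations shows that the second moments are uniformly integrable. The convergence thus holds in $W$. ∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1 Achievability

Let $\tau>\tau^{\rm sl}_\varepsilon$. Lemma 2 gives $\lambda$ with $W(\lambda,\omega)^2<\varepsilon$ and $\mathcal T(\mu,\lambda)<\tau$. Lemma 1(ii), Theorem 1, and (c3) then prove achievability in Theorem 2.

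Let $\tau>\tau_\varepsilon$. By Lemma 2, some chain of cost less than $\tau$ ends in the open set $U_m:=\{\lambda:W(\lambda,\omega)^2<\varepsilon\}$. Choose $\tau_j$ larger than the cost of its $j$-th link, with $\sum_j\tau_j<\tau$.

We construct the controller backward. Given an open set $U_j\ni\lambda_j$, put $\alpha:=\lambda_{j-1}*\rho_j$. If $\alpha=\lambda_j$, omit the phase and set $U':=U_j$. Otherwise, Lemma 1(ii) gives $(s,f)$ with
$$\Lambda_{s,f}\alpha\in U_j,\qquad\mathcal E_{s,f}(\alpha)<\tau_j,\qquad\Gamma(0)>0.$$
These properties persist on an open neighborhood $U'$ of $\alpha$. Indeed, $\mathcal E_{s,f}$ and $\Gamma(0)$ are integrals of bounded continuous functions against $\alpha$. The map $\Lambda_{s,f}$ comes from a weakly continuous kernel whose displacements have bounded fourth moments, so it is continuous on $\mathcal P_2$.

Choose the law $\rho_j'$ of a finite Bernoulli sum with $\lambda_{j-1}*\rho_j'\in U'$. Set $U_{j-1}:=\{\lambda:\lambda*\rho_j'\in U'\}$, and continue until $j=1$.

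Now run the stages forward, designing each phase for the limiting distribution at its start. By the law of large numbers, the open-loop broadcasts $(\vartheta_l,0,\dots,0)$ realize convolution with $\rho'_j$ in $O(1)$ steps. Theorem 1 extends by conditioning to initial distributions that converge in probability. The final limit lies in $U_m$, and the total time is at most $\tau N/K$ for large $N$.

### C.2 The replay inequality

For fixed $\theta\in\mathbb R^K$, let $\rho_\theta$ be the law of $\sum_k\theta^{(k)}\sigma_1^{(k)}$. Along a sample path, define
$$\ell(p,q):=\sum_{t=p}^{q-1}\|\theta(t)\|^2,\qquad\rho(p,q):=\rho_{\theta(p)}*\cdots*\rho_{\theta(q-1)}.$$
Thus $\rho(p,q)$ is the displacement law of a new agent that replays the recorded broadcasts with fresh virtual actions.

**Lemma 3 (Replay inequality).** Assume (c1). Fix $\tau,L,\xi>0$ and $f\in C_c^\infty$, and put $T:=\lfloor\tau N/K\rfloor$. With probability tending to $1$, uniformly in the controller and the initial state, the following hold for all $p\le q\le T$ and $t<T$.

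(i) For a constant $C_0=C_0(n,\tau)$,
$$\|x(q)-x(p)\|^2\le C_0N\ell(p,q),\qquad\|u(t)\|^2\ge\tfrac N2\|\theta(t)\|^2,\qquad N\ell(0,q)\le C_0\|x(q)\|^2.$$

(ii) If $\|\theta(t)\|^2\le L$, then $|\langle f,\hat\mu_{t+1}\rangle-\langle\rho_{\theta(t)}*f,\hat\mu_t\rangle|\le\xi$.

(iii) If $\ell(p,q)\le L$, then
$$\langle f,\hat\mu_q\rangle-\langle Q_{\rho(p,q)}f,\hat\mu_p\rangle\le\frac{K(q-p)}{2N}+\xi.$$

*Proof. Step 1: norms and correlations.* For an $M\times k$ matrix $A$ of independent signs, with probability at least $1-2e^{-z^2}$, every unit vector $v$ satisfies
$$\big|\|Av\|-\sqrt M\big|\le C(\sqrt k+z)$$
[13, Theorem 4.6.1]. Apply this with $z=N^{1/4}$ to $[B(0),\dots,B(T-1)]$ and to each $B(t)$. It gives the first two inequalities in (i), and also $\|B(t)\|\le C\sqrt N$.

Let $w(t)\in\mathbb R^{nN}$ be a unit vector determined by $x(t)$, and put $\zeta(t):=\|B(t)^\top w(t)\|^2$. Its conditional mean is $K$, and its conditional variance is at most $2K$. By Doob's inequality, with probability at least $1-2\tau N^{-1/3}$,
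$$\sum_{t=p}^{q-1}\zeta(t)\le K(q-p)+2N^{2/3}\qquad(p\le q\le T).\tag{C.1}$$
In particular, $\max_t\zeta(t)/N=o(1)$.

Take $w(t)$ parallel to $x(t)$. For large $N$,
$$\|x(t+1)\|^2\ge\|x(t)\|^2-2\|\theta(t)\|\sqrt{\zeta(t)}\|x(t)\|+\tfrac N2\|\theta(t)\|^2\ge e^{-8\zeta(t)/N}\|x(t)\|^2+\tfrac N4\|\theta(t)\|^2.$$
Iterating gives $\|x(q)\|^2\ge e^{-8(\tau+1)}N\ell(0,q)/4$, which finishes (i).

*Step 2: a uniform one-step estimate.* Let $\mathcal Q$ be the set of functions $Q_\rho f$ with $\rho$ symmetric and $\int\|z\|^2d\rho\le nL$. Since $Q_\rho f=\ln(1+\rho*(e^f-1))$, this set is bounded in $\|\cdot\|_{(4)}$. By Chebyshev's inequality, its members and their derivatives vanish uniformly at infinity. It is therefore totally bounded in $\|\cdot\|_{(2)}$.

Fix $\eta\in(0,1)$ and a finite $\eta^2$-net $\Psi\subset\mathcal Q$ containing $f$. The constants $C$ below do not depend on $\eta$.

Fix $t$ and $\psi\in\Psi$, and condition on the past. For $0<\vartheta\le\sqrt L$ and $z\in\mathbb R^n$, put
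$$F_i(\vartheta,z):=\frac{\psi(x_i+\vartheta z)-\psi(x_i)-\vartheta\nabla\psi(x_i)^\top z}{\vartheta^2}.$$
The integral form of the remainder gives $|F_i|\le C\|z\|^2$ and $|\partial_\vartheta F_i|\le C\|z\|^3$. Direct differentiation gives $\|\nabla_zF_i\|\le C\|z\|$. For a unit vector $v\in\mathbb R^K$, let
$$U(\vartheta,v):=\frac1N\sum_i\big(F_i(\vartheta,B_iv)-\mathrm E_tF_i(\vartheta,B_iv)\big).$$
The summands are independent and have bounded sub-exponential norms. Bernstein's inequality [13, Theorem 2.8.1] gives $\Pr\{|U(\vartheta,v)|>\eta/2\}\le2e^{-\eta^2N/C}$.

When $\|B(t)\|\le C\sqrt N$, the function $U$ is $C$-Lipschitz in $v$ and $C\sqrt N$-Lipschitz in $\vartheta$. A net of $\sqrt N(C/\eta)^{K+1}=e^{o(N)}$ points therefore controls its supremum. A union bound shows that, with probability tending to $1$, $|U|\le\eta$ for all $\vartheta$, $v$, $t<T$, and $\psi\in\Psi$.

We may now substitute the actual broadcast. Let $\zeta_\psi(t)$ be the variable of Step 1 with $w(t)$ parallel to the stacked vectors $\nabla\psi(x_i(t))$. Impose (C.1) for each $\psi\in\Psi$. Whenever $\|\theta(t)\|^2\le L$,
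$$\big|\langle\psi,\hat\mu_{t+1}\rangle-\langle\rho_{\theta(t)}*\psi,\hat\mu_t\rangle\big|\le\|\theta(t)\|\sqrt{\langle\|\nabla\psi\|^2,\hat\mu_t\rangle\frac{\zeta_\psi(t)}N}+\eta\|\theta(t)\|^2.\tag{C.2}$$
For small $\eta$, this proves (ii).

*Step 3: summation along the path.* This step is deterministic, so its test functions may depend on future broadcasts. Put $\mathcal H\psi:=\frac12(\Delta\psi+\|\nabla\psi\|^2)$. The law $\rho_\theta$ has mean zero, covariance $\|\theta\|^2I_n$, and third absolute moment at most $C\|\theta\|^3$. For $\psi\in\mathcal Q$ and $\|\theta\|\le1$, Taylor's theorem gives
$$\begin{aligned}
\big\|\rho_\theta*\psi-\psi-\tfrac12\|\theta\|^2\Delta\psi\big\|_{(0)}&\le C\|\theta\|^3,\\
\big\|Q_{\rho_\theta}\psi-\psi-\|\theta\|^2\mathcal H\psi\big\|_{(0)}&\le C\|\theta\|^3,\\
\|Q_{\rho_\theta}\psi-\psi\|_{(2)}&\le C\|\theta\|^2.
\end{aligned}\tag{C.3}$$
For $p\le t\le q$, let $g_t:=Q_{\rho(t,q)}f\in\mathcal Q$. Then $g_q=f$ and $g_t=Q_{\rho_{\theta(t)}}g_{t+1}$.

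Partition $[p,q)$ from left to right into blocks. Each block is either one step with $\|\theta(t)\|^2>\eta$ or a maximal run on which $\ell\le\eta$. Two consecutive blocks together have $\ell>\eta$, so there are at most $2L/\eta+1$ blocks.

For a block $[p',q')$, put $\ell':=\ell(p',q')$ and choose $\psi\in\Psi$ with $\|\psi-g_{q'}\|_{(2)}\le\eta^2$. We claim that
$$\langle g_{q'},\hat\mu_{q'}\rangle-\langle g_{p'},\hat\mu_{p'}\rangle\le\frac{K(q'-p')}{2N}+C\sqrt\eta\,\ell'+2\eta^2+o(1).\tag{C.4}$$

For a block of the first kind, the right side of (C.2) is $\eta\ell'+o(1)$. Jensen's inequality gives $\rho_{\theta(p')}*g_{q'}\le g_{p'}$, and (C.4) follows.

For a block of the second kind, combine (C.2), the arithmetic–geometric mean inequality, and the first line of (C.3):
$$\langle\psi,\hat\mu_{t+1}-\hat\mu_t\rangle\le\frac{\zeta_\psi(t)}{2N}+\|\theta(t)\|^2\big(\langle\mathcal H\psi,\hat\mu_t\rangle+C\sqrt\eta\big).$$
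By (i), $W(\hat\mu_t,\hat\mu_{p'})\le C\sqrt\eta$ within the block. Since $\mathcal H\psi$ is $C$-Lipschitz, summing and using (C.1) gives
$$\langle\psi,\hat\mu_{q'}-\hat\mu_{p'}\rangle\le\frac{K(q'-p')}{2N}+\ell'\langle\mathcal H\psi,\hat\mu_{p'}\rangle+C\sqrt\eta\,\ell'+o(1).$$
The third line of (C.3) gives $\|g_t-\psi\|_{(2)}\le C\eta$ within the block. The second line then gives
$$\|g_{p'}-g_{q'}-\ell'\mathcal H\psi\|_{(0)}\le C\sqrt\eta\,\ell'.$$
The terms containing $\mathcal H\psi$ cancel, which proves (C.4).

Summing (C.4) over the blocks bounds the left side of (iii) by $K(q-p)/(2N)+C\sqrt\eta+o(1)$. It remains to choose $\eta$ small. ∎

### C.3 Lower bounds

Fix $\tau>0$. Suppose that, along a subsequence, some controllers achieve $T_\varepsilon\le\tau N/K$ with probability bounded away from zero. We show that $\tau_\varepsilon\le\tau$.

*Step 1: selecting paths.* On a successful path, $\|x(T_\varepsilon)\|^2/N$ is bounded. Lemma 3(i) then gives $\ell(0,T_\varepsilon)\le L$ for a constant $L$.

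By a diagonal argument, choose one successful path for each $N$ in a subsequence so that two properties hold. First, Lemma 3(i) holds. Second, (ii) and (iii) hold with errors tending to zero for every $f$ in a countable set that is dense in $C_c^\infty$ for the supremum norm. By approximation, the latter extends to all $f\in C_c^\infty$. We pass to further subsequences without comment.

*Step 2: separating scales.* Rank the steps $t<T_\varepsilon$ by the values $\|\theta(t)\|^2$. Write these values as $w_1^N\ge w_2^N\ge\cdots$, padded with zeros. We may assume that $w_l^N\to w_l$ for each $l$, where $\sum_lw_l\le L$. Choose $M_N\to\infty$ so slowly that $\sum_{l\le M_N}|w_l^N-w_l|\to0$.

Fix $m\ge0$ and put $v:=\sum_{l>m}w_l$. Call a step *large* if its rank is at most $m$, *medium* if its rank is in $(m,M_N]$, and *small* otherwise. If there are fewer than $m$ steps, decrease $m$ accordingly; this does not change $v$.

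The large steps separate $m+1$ possibly empty intervals $[p_j,q_j)$, $j=0,\dots,m$. Second moments are bounded by Lemma 3(i), so we may assume the following limits.

- $\hat\mu_{p_j}\to\alpha_j$ and $\hat\mu_{q_j}\to\alpha_j'$ weakly, with limits in $\mathcal P_2$.
- $K(q_j-p_j)/N\to\tau_j$, where $\sum_j\tau_j\le\tau$.
- The replay law of the $j$-th large step in time tends to some $\rho_j\in\mathcal B$. This uses its bounded fourth moments.
- The replay law of the medium steps in interval $j$ tends to some $\chi_j$.
- The replay law of the small steps in interval $j$ tends to $\gamma_{s_j}$ for some $s_j\ge0$. This is Lindeberg's theorem, since these steps satisfy $\|\theta(t)\|^2\le L/M_N$.

We have $\alpha_0=\mu$. Weak lower semicontinuity gives $W(\alpha'_m,\omega)^2\le\varepsilon$, and Lemma 3(ii) gives $\alpha_j=\alpha'_{j-1}*\rho_j$.

Weak convergence of $\rho$ implies bounded, locally uniform convergence of $Q_\rho f$, so Lemma 3(iii) passes to the limit. Lemma 1(i) then gives a coupling $\pi_j$ of $\alpha_j$ and $\alpha_j'$ with
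$$H\big(\pi_j\,|\,R(\alpha_j,\gamma_{s_j}*\chi_j)\big)\le\tau_j/2.\tag{C.5}$$

Under the speed limit, we select paths with $T_\varepsilon^{\rm sl}\le\tau N/K$ instead. Lemma 3(i) gives $\|\theta(t)\|^2\le2\bar u_N^2$, so all $w_l$ vanish. Taking $m=0$ yields $\chi_0=\delta_0$ and $\mathcal T(\mu,\alpha_0')\le\tau$. Hence $\tau^{\rm sl}_\varepsilon\le\tau$, which proves Theorem 2.

*Step 3: removing the medium steps.* Under a reference law $\mathbb Q$, take independent variables
$$X_0\sim\mu,\qquad\Xi_j\sim\gamma_{s_j},\qquad V_j\sim\chi_j,\qquad Z_j\sim\rho_j.$$
Set $Y_j:=X_j+\Xi_j+V_j$ and $X_{j+1}:=Y_j+Z_{j+1}$. Let $\phi_j$ be the density of $\pi_j$ with respect to its reference law in (C.5), chosen to have conditional mean $1$ for every value of the first coordinate. Define $\mathbb P$ by
$$\frac{d\mathbb P}{d\mathbb Q}:=\prod_j\phi_j(X_j,Y_j).$$
Under $\mathbb P$, we have $(X_j,Y_j)\sim\pi_j$, and each $Z_j$ has law $\rho_j$ independently of the preceding variables. Moreover, $H(\mathbb P|\mathbb Q)\le\tau/2$.

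Delete the medium displacements by setting $\tilde X_j:=X_j-\sum_{l<j}V_l$ and $\tilde Y_j:=\tilde X_j+\Xi_j$. Then $\tilde X_{j+1}=\tilde Y_j+Z_{j+1}$.

Given all preceding variables, the law of $(\Xi_j,V_j)$ has expected relative entropy at most $\tau_j/2$ with respect to $\gamma_{s_j}\otimes\chi_j$. Data processing and convexity give
$$\mathrm E_{\mathbb P}\,H\big(\mathrm{Law}(\Xi_j\,|\,\tilde X_j)\,\big|\,\gamma_{s_j}\big)\le\tau_j/2.$$
Thus $\mathcal T(\mathrm{Law}\,\tilde X_j,\mathrm{Law}\,\tilde Y_j)\le\tau_j$. The laws of $\tilde Y_0,\dots,\tilde Y_m$ therefore form a chain from $\mu$ of cost at most $\tau$.

It remains to locate the end of this chain. The sum $V:=\sum_jV_j$ satisfies $\mathrm E_{\mathbb Q}e^{z^\top V}\le e^{v\|z\|^2/2}$, since it is a limit of Bernoulli sums whose squared coefficients sum to $v+o(1)$. If $v>0$, integrating over $z\sim\gamma_{1/(2v)}$ gives $\mathrm E_{\mathbb Q}e^{\|V\|^2/(4v)}\le2^{n/2}$. The inequality $\mathrm E_{\mathbb P}g\le H(\mathbb P|\mathbb Q)+\ln\mathrm E_{\mathbb Q}e^g$ now yields
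$$\mathrm E_{\mathbb P}\|V\|^2\le2v(\tau+n).$$
This also holds when $v=0$. The chain is thus admissible for the tolerance
$$\varepsilon':=\big(\sqrt\varepsilon+\sqrt{2v(\tau+n)}\big)^2.$$
Lemma 2 gives $\tau_\varepsilon\le\tau+n\ln(\varepsilon'/\varepsilon)$. Letting $m\to\infty$ sends $v$ to $0$ and proves Theorem 3. ∎

## Appendix D. Proof of Theorem 4

Let $h(\alpha)$ be finite, and consider a coupling with a finite value in (5). Then $h(Y|X)$ and $h(\lambda)$ are finite. Gaussian distributions maximize entropy for a given second moment, so the first term of (5) is at least $2h(X-Y)\ge2h(X|Y)$. Therefore
$$\mathcal T(\alpha,\lambda)\ge2h(\alpha)-2h(\lambda).$$
Convolution does not lower entropy. Summing over a chain proves (10).

Let $\omega$ be $d$-regular, and let $g(z)$ be the squared distance from $z$ to its support, divided by $\varepsilon$. The support is covered by $C\varepsilon^{-d/2}$ balls of radius $\sqrt\varepsilon$, so $\int e^{-g}dz\le C\varepsilon^{(n-d)/2}$. If $W(\lambda,\omega)^2\le\varepsilon$, then $\langle g,\lambda\rangle\le1$. Gibbs' inequality gives
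$$h(\lambda)\le1+\ln\big(C\varepsilon^{(n-d)/2}\big).$$
Together with (10), this is the lower bound.

For the upper bound, let $\lambda$ be $\omega$ convolved with the uniform distribution on a centered ball of radius $\sqrt\varepsilon$. Then $W(\lambda,\omega)^2\le\varepsilon$, and $\lambda$ has density at most $C\varepsilon^{-(n-d)/2}$. The independent coupling in (5) gives $\tau_\varepsilon^{\rm sl}\le(n-d)\ln(1/\varepsilon)+C$. ∎

## Appendix E. Proof of Theorem 5

(i) Clearly $\tau^{\rm sl}_\varepsilon\le\mathcal T(\mu,\omega)$. Conversely, let $\lambda_j\to\omega$ in $\mathcal P_2$ with $\mathcal T(\mu,\lambda_j)\to\tau<\infty$, and take nearly optimal couplings. Their best noise levels $s_j=\mathrm E\|Y-X\|^2/n$ are bounded and are at least $W(\mu,\lambda_j)^2/n$. Along a subsequence, $s_j\to s>0$. Passing to the limit in Lemma 1(i) for each $f$ gives $2\mathcal S_{\gamma_s}(\mu,\omega)\le\tau$. This proves (i). Taking $\lambda_j=\omega$ also shows that a finite infimum over $s$ in (4) is attained.

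(ii) The independent coupling shows that $\mathcal D$ is finite. Symmetry follows from (5) and
$$2h(Y|X)+h(X)-h(Y)=h(Y|X)+h(X|Y).$$
Hence $2\mathcal D(\mu,\omega)=\mathcal T(\mu,\omega)+\mathcal T(\omega,\mu)\ge0$. The triangle inequality follows from Lemma 2. If $\mathcal D(\mu,\omega)=0$ with $\mu\ne\omega$, attainment gives $\omega=\mu*\gamma_s$ and $\mu=\omega*\gamma_{s'}$ with $s,s'>0$. Comparing variances gives a contradiction.

(iii) Define the *spread* $\varsigma$ of a distribution by $n\varsigma^2=\mathrm E\|X-\mathrm EX\|^2$. Consider arbitrary $\alpha,\lambda$ with means $m_0,m_1$ and positive spreads $\varsigma_0,\varsigma_1$. Let $F(\alpha,\lambda)$ be the right side of (11), and let $D$ be the arcosh appearing there. A coupling with correlation $\varrho:=\mathrm E[(X-m_0)^\top(Y-m_1)]/(n\varsigma_0\varsigma_1)$ satisfies
$$\frac{\mathrm E\|Y-X\|^2}n=2\varsigma_0\varsigma_1(\cosh D-\varrho),\qquad2h(Y|X)\le n\ln\big(2\pi e\varsigma_1^2(1-\varrho^2)\big).$$
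The second relation is an equality for jointly Gaussian pairs whose covariance blocks are multiples of $I_n$. Also,
$$2(\cosh D-\varrho)-e^D(1-\varrho^2)=e^D(\varrho-e^{-D})^2.$$
Therefore $\mathcal T(\alpha,\lambda)\ge F(\alpha,\lambda)$, with equality for isotropic Gaussians. This proves (11).

By Remark 3, $F$ satisfies the triangle inequality. Convolution with $\rho\in\mathcal B$ preserves the mean and does not lower the spread, so $F(\lambda,\lambda*\rho)=0$. Links of finite cost keep the spread positive. Hence every chain costs at least $F(\mu,\lambda_m)$.

Let $\lambda$ be the isotropic Gaussian with the mean and spread of $\lambda_m$. Then $\mathcal T(\mu,\lambda)=F(\mu,\lambda_m)$. By the Cauchy–Schwarz inequality, any two distributions satisfy
$$W^2\ge\|m_1-m_0\|^2+n(\varsigma_1-\varsigma_0)^2,$$
with equality for isotropic Gaussians. Thus $W(\lambda,\omega)\le W(\lambda_m,\omega)$, and $\tau_\varepsilon^{\rm sl}\le\tau_\varepsilon$. ∎
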